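# Quasi-Newton Methods That Never Cross a Kink: A Linear Lower Bound and the Sign of the Initial Error

Claude

*Autonomous unpublished manuscript*

One way of adapting Broyden's method to a nonsmooth equation is to shorten its steps so that they never cross a kink. We ask whether this can give superlinear convergence in dimension $n\ge2$. We study the question on a convex cone, with vertex at the solution, on which the mapping is linear and nonsingular. For every such cone other than the whole space, there is an open set of arbitrarily accurate initial data from which no step lengths keeping the iterates in the cone give better than linear convergence. This holds for every secant update whose correction is bounded by a multiple of the secant defect, including both Broyden updates, PSB and, in the positive definite case, DFP and BFGS. On a polyhedral cone, stopping each step just short of the boundary even leads from such data to a point which is not a solution. For Broyden's update and small initial errors, the obstruction depends on the sign of the error transversal to the starting point: if its eigenvalues are negative and distinct, superlinearly convergent step lengths exist in every cone. For acute sectors of the plane we obtain, under two transversality assumptions, a complete alternative and the optimal superlinear rate.

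*Keywords:* Quasi-Newton methods, Broyden's update, nonsmooth equations, step length, superlinear convergence.

*2020 Mathematics Subject Classification:* 49J52, 65H10, 90C53.

## 1. Introduction and preliminaries

This paper concerns the problem

$$\text{Find}\quad x\in\mathbb R^n\quad\text{such that}\quad f(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is piecewise smooth and the solution $\bar x$ lies on a kink. A quasi-Newton method with step lengths $t_k\neq0$ reads

$$B_kp_k=-f(x_k),\qquad x_{k+1}=x_k+t_kp_k. \tag{2}$$

With $d_k=x_{k+1}-x_k$ and $y_k=f(x_{k+1})-f(x_k)$, Broyden's update [2] is

$$B_{k+1}=B_k+\frac{(y_k-B_kd_k)d_k^T}{\|d_k\|^2}.$$

Its superlinear convergence for smooth equations [3] was extended by Ip and Kyparisis [7] and Qi [12] to certain mappings which are differentiable at the solution. Kojima and Shindo [8] and Sun and Han [13] treated nondifferentiable solutions by building the structure of $f$ into the matrices $B_k$. Scalar and composite secant methods were studied by Potra, Qi and Sun [10].

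Adly and Ngai [1] proposed to keep Broyden's update and change only the step length. They truncate the step to a ball of radius $r_{x_k}$ on which the generalized Jacobian is almost constant, so that no secant straddles a kink. They prove superlinear convergence under a condition on $r_x$, and give a scalar example in which the unmodified method is not even q-linearly convergent. This raises the following question.

*In dimension $n\ge2$, can some choice of step lengths make Broyden's method superlinearly convergent without ever crossing a kink?*

Section 2 shows that [1] does not decide this, because for $n\ge2$ its condition on $r_x$ forces differentiability at $\bar x$. Section 3 gives a negative answer on an open set of initial data, for every linear piece and a large class of updates. Section 4 shows that for Broyden's update the answer depends on the sign of the initial error. It also gives a piecewise quadratic example in which the obstruction occurs with $B_0=f'(x_0)$.

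The closest results known to us are the following. On a linear system, Broyden's method with unit steps terminates within $2n$ steps (Gay [4], O'Leary [9]), so the slow convergence found below is caused by confinement alone. In interior Newton methods, step truncation can cause jamming (Wächter and Biegler [14]), and at degenerate solutions it has been replaced by a projection in order to obtain fast convergence [6]. On our linear pieces, however, Newton's method is exact and feasible in one step. An asymmetry between too large and too small quasi-Newton matrices was observed by Powell [11] for unconstrained BFGS and DFP.

We now fix the setting. Norms on $\mathbb R^n$ are Euclidean, $P_a=aa^T/\|a\|^2$, and $\bar x=0$. A *piece* is a closed convex cone $K\ne\mathbb R^n$ with nonempty interior on which $f(x)=Ax$, with $A$ nonsingular. A sequence generated by (2) is *confined* if all $x_k$ lie in $K$. A sequence which reaches $0$ is continued by $0$ and counted as superlinearly convergent. The inequality $\liminf\|x_k\|^{1/k}>0$ excludes termination as well as q- and r-superlinear convergence.

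The analogue of the truncation in [1], with the distance to the kink measured along the step, is

$$t_k=\begin{cases}1&\text{if }\bar t_k>1,\\ (1-\tau_k)\bar t_k&\text{otherwise,}\end{cases}\qquad \bar t_k:=\sup\{t\ge0:\ x_k+tp_k\in K\}, \tag{3}$$

where $\tau_k\in(0,1)$ and $\tau_k\to0$. This rule keeps the iterates in $\operatorname{int}K$ when $x_0\in\operatorname{int}K$.

An update is *bounded* if there are $\kappa>0$ and a neighborhood of $A$ such that, for confined steps with $B_k$ in this neighborhood,

$$B_{k+1}d_k=y_k,\qquad \|B_{k+1}-B_k\|\le\kappa\,\frac{\|y_k-B_kd_k\|}{\|d_k\|}. \tag{4}$$

For both Broyden updates and PSB, (4) is read off the update formula. The same is true of DFP when $A$ is symmetric positive definite. In that case BFGS is bounded too: its correction is $\psi(y_k)-\psi(B_kd_k)$, where $\psi(z)=zz^T/\langle z,d_k\rangle$ has Lipschitz constant $O(1/\|d_k\|)$ on $[B_kd_k,y_k]$.

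Multiplying $f$ and all $B_k$ by $A^{-1}$ preserves the iterates, Broyden's formula and, with another $\kappa$, condition (4). In the proofs we therefore take $A=I$. Set

$$z_k=-p_k=B_k^{-1}x_k,\qquad w_k=x_k-z_k,\qquad \theta_k=1-t_k,\qquad \pi_k=\prod_{j<k}\theta_j.$$

For a confined sequence the secant equation says $B_{k+1}z_k=z_k$. Hence

$$x_{k+1}=\theta_kz_k+w_k,\qquad z_{k+1}=\theta_kz_k+B_{k+1}^{-1}w_k,\qquad w_{k+1}=(I-B_{k+1}^{-1})w_k. \tag{5}$$

The step length does not appear in the last relation, and our analysis rests on this. The quotient in (4) equals $\|w_k\|/\|z_k\|$, and Broyden's update becomes

$$B_{k+1}-I=(B_k-I)(I-P_{z_k}). \tag{6}$$

## 2. The radius condition and differentiability

In this section $X$ is a Hilbert space, $Y$ is a Banach space, $f:X\to Y$, and $\mathcal H:X\rightrightarrows\mathcal L(X,Y)$ has nonempty values near $0$. Assumption (A2) of [1] provides $c,\gamma>0$ and radii $r_x>0$ such that, for $x\neq0$ near $0$,

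$$\mathcal H(x)\subseteq\mathcal H(x')+c\|x\|^\gamma\,\mathbb B_{\mathcal L(X,Y)}\quad\text{if }\|x'-x\|<r_x, \tag{7}$$

$$\|f(x)-f(0)-Hx\|\le c\|x\|^{1+\gamma}\quad\text{for all }H\in\mathcal H(x). \tag{8}$$

Theorem 4.3 of [1] also requires $\liminf_{x\to0}r_x/\|x\|>0$.

**Proposition 2.1.** *If $\dim X\ge2$, these assumptions imply that $f$ is Fréchet differentiable at $0$.*

*Proof.* Choose $\vartheta,s_0>0$ such that (7), (8) and $r_x>\vartheta\|x\|$ hold for $0<\|x\|\le s_0$. Put $s_j=2^{-j}s_0$ and $S_j=\{x:\ s_{j+1}\le\|x\|\le s_j\}$. Since $\dim X\ge2$, any two points $x,x'\in S_j$ are joined in $S_j$ by a path of length at most $4s_j$. Cutting it into $m>8/\vartheta$ equal parts and applying (7) to each, we obtain

$$\mathcal H(x)\subseteq\mathcal H(x')+mcs_j^\gamma\,\mathbb B_{\mathcal L(X,Y)}.$$

Take points $\xi_j$ with $\|\xi_j\|=s_j$. We can successively choose $A_j\in\mathcal H(\xi_j)$ with $\|A_{j+1}-A_j\|\le mcs_j^\gamma$. Let $A_\infty=\lim A_j$. For every $x\in S_j$ there is then $H\in\mathcal H(x)$ with $\|H-A_\infty\|=O(\|x\|^\gamma)$. By (8), $f(x)-f(0)-A_\infty x=O(\|x\|^{1+\gamma})$. □

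## 3. A linear lower bound for confined secant methods

The idea of the next lemma is that the defects $w_k$ may all point towards the same side of $K$. Confinement then limits the total turning of the steps, and hence the total change of $B_k$. The invariant cone in the proof is the usual Perron–Frobenius device.

**Lemma 3.1.** *Let $A=I$ and fix a bounded update. Let $e,q$ be unit vectors and let $T$ be a matrix with $Te=0$. Assume that $T$ has an algebraically simple eigenvalue $\lambda>0$ exceeding the moduli of its other eigenvalues. Let $T^Th=\lambda h$ with $\langle h,q\rangle<0$, and let $0<\lambda'<\lambda$. Then there are $\delta_0,C>0$ with the following property.*

*Let $0<\varepsilon\le\delta\le\delta_0$, and let $K\subseteq\{x:\langle h',x\rangle\ge0\}$ with $\|h'-h\|\le\delta$. Suppose that a finite or infinite confined sequence satisfies*

$$\|x_0-e\|\le\delta,\quad 0<\|w_0\|\le\delta,\quad \Big\|\frac{w_0}{\|w_0\|}-q\Big\|\le\delta,\quad \Big\|\frac{B_1-I}{\varepsilon}-T\Big\|\le\delta. \tag{9}$$

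*Then all $B_k$ are nonsingular, all $\theta_k$ are positive, and*

$$\Big\|\frac{x_k}{\pi_k}-e\Big\|+\Big\|\frac{z_k}{\pi_k}-e\Big\|\le C\delta,\qquad -\langle h',w_k\rangle\ge C^{-1}\|w_0\|(\lambda'\varepsilon)^k. \tag{10}$$

*In particular, an infinite sequence satisfies $\liminf\|x_k\|^{1/k}\ge\lambda'\varepsilon$.*

*Proof.* Note that $\langle h,e\rangle=0$. Choose $u$ with $Tu=\lambda u$ and $\langle h,u\rangle=-1$, and decompose each vector as $w=gu+w'$ with $g=-\langle h,w\rangle$ and $w'\in h^\perp$. On the invariant subspace $h^\perp$, take a norm $|\cdot|$ in which $T$ has norm less than $\lambda$. Scale it so that $q$ is interior to the cone

$$\mathcal C=\{w:\ |w'|\le g\}.$$

The matrix $T$ maps $\mathcal C\setminus\{0\}$ into $\operatorname{int}\mathcal C$. By compactness there are $\eta\in(0,1)$ and $c_0>0$ such that

$$T'w\in\mathcal C,\qquad -\langle h,T'w\rangle\ge-\lambda'\langle h,w\rangle,\qquad \langle h',Sw\rangle\le-c_0\|w\| \tag{11}$$

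whenever $w\in\mathcal C$ and $\|T'-T\|$, $\|h'-h\|$, $\|S-I\|$ are at most $\eta$.

Call $B$ *admissible* if $\|\varepsilon^{-1}(B-I)-T\|\le\eta/2$. For small $\delta_0$, an admissible matrix is nonsingular, lies in the neighborhood where (4) holds, and satisfies

$$\|B^{-1}-I\|\le\eta,\qquad \|\varepsilon^{-1}(I-B^{-1})-T\|\le\eta.$$

Moreover, $w_0\in\mathcal C$ and $B_1$ is admissible.

Suppose that $B_1,\dots,B_m$ are admissible. By (5) and (11), $w_0,\dots,w_m$ belong to $\mathcal C\setminus\{0\}$. In particular $x_0,\dots,x_m\neq0$, and confinement gives

$$\langle h',z_j\rangle=\langle h',x_j\rangle-\langle h',w_j\rangle>0\qquad(j\le m).$$

The second relation in (5) yields

$$\theta_j\langle h',z_j\rangle\ge\langle h',z_{j+1}\rangle+c_0\|w_j\|\qquad(j<m).$$

Thus $\theta_j>0$. Dividing by $\pi_{j+1}$ and summing, we get

$$c_0\sum_{j<m}\frac{\|w_j\|}{\pi_{j+1}}\le\langle h',z_0\rangle=O(\delta). \tag{12}$$

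Here and below the constants are independent of $m,\varepsilon,\delta$ and the step lengths. Dividing the first two relations in (5) by $\pi_{j+1}$ and using (12) gives the first estimate in (10) for $k\le m$. In particular, $\|z_j\|\ge\pi_j/2$ for $j\le m$. Therefore

$$\|B_{m+1}-B_1\|\le\kappa\sum_{j=1}^m\frac{\|w_j\|}{\|z_j\|}\le2\kappa\varepsilon(\|T\|+\eta)\sum_{j=1}^m\frac{\|w_{j-1}\|}{\pi_j}=O(\delta)\,\varepsilon.$$

For small $\delta_0$ the matrix $B_{m+1}$ is admissible, which closes the induction.

The second estimate in (10) follows from (5) and (11). Finally, $\|w_k\|=\|(I-B_k^{-1})x_k\|\le\|x_k\|$ for $k\ge1$, which gives the last assertion. □

**Theorem 3.2.** *Let $n\ge2$, let $K$ be any piece, and fix a bounded update. There are $c>0$ and an open set $\mathcal O$ of pairs $(x_0,B_0)$, with $x_0\in\operatorname{int}K$ and with $(0,A)$ in the closure of $\mathcal O$, such that the following hold.*

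(i) *Every confined sequence starting in $\mathcal O$, whatever its step lengths, satisfies*
$$\liminf_{k\to\infty}\|x_k\|^{1/k}\ge c\|B_0-A\|>0.$$

(ii) *If $K$ is polyhedral, then every sequence starting in $\mathcal O$ and using rule (3) converges to a point $x_\infty\in\partial K$ with $f(x_\infty)\ne0$.*

*If $A$ is symmetric positive definite, $\mathcal O$ contains pairs arbitrarily close to $(0,A)$ with $B_0$ symmetric positive definite.*

*Proof.* (i). Since $n\ge2$, there is a unit vector $e\in\partial K$. Let $h$ be the inner unit normal of a hyperplane supporting $K$ at $e$. If $K$ is polyhedral, take $e$ in the relative interior of a facet. Choose $u$ with $\langle h,u\rangle=-1$ and apply Lemma 3.1 with

$$T=-uh^T,\qquad q=u/\|u\|,\qquad \lambda=1,\qquad\lambda'=1/2,\qquad h'=h.$$

Fix $\delta\le\delta_0$ with $C\delta\le1/2$. In the polyhedral case, require also that $K$ coincide with $\{\langle h,\cdot\rangle\ge0\}$ within distance $2C\delta$ of $e$.

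Consider the pairs $(x_0,E)$ with $x_0\in\operatorname{int}K$, $Ex_0\ne0$ and

$$\|x_0-e\|<\delta,\qquad\Big\|\frac{Ex_0}{\|Ex_0\|}-q\Big\|<\delta,\qquad\|E-T\|+\kappa\frac{\|Ex_0\|}{\|x_0\|}<\delta.$$

They form an open set. To see that it is nonempty, take $E=ub^T$ with $b=\sigma e-h$ and $\sigma>0$ small, and then take $x_0$ so close to $e$ that $0<\langle b,x_0\rangle<2\sigma$. Let $\mathcal V$ be an open neighborhood of this pair whose closure is a compact subset of that set.

For $B_0=I+\varepsilon E$ we have $z_0\to x_0$ and $w_0/\varepsilon=Ez_0\to Ex_0$ as $\varepsilon\to0$, uniformly on $\mathcal V$. By (4), conditions (9) hold for $0<\varepsilon<\varepsilon_0$, with some $\varepsilon_0\le\delta$. Relations (2)–(4) are invariant under positive scaling of the iterates. Hence (i) holds for

$$\mathcal O=\{(sx_0,\ I+\varepsilon E):\ s>0,\ 0<\varepsilon<\varepsilon_0,\ (x_0,E)\in\mathcal V\}.$$

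If the original matrix $A$ is symmetric positive definite, use instead

$$u=-\frac{A^{-1}h}{\langle h,A^{-1}h\rangle},\qquad E=\frac{A^{-1}bb^T}{\langle h,A^{-1}h\rangle}.$$

The same inequalities hold for small $\sigma$, and $A(I+\varepsilon E)$ is symmetric positive definite.

(ii). After scaling, (9) holds. The point $x_k+p_k=w_k$ is outside $K$ by (10), so $\bar t_k<1$. Replacing $t_k$ by $\bar t_k$ gives a finite confined sequence. By (10), its last point lies on the chosen facet. Consequently $\bar t_k=\langle h,x_k\rangle/\langle h,z_k\rangle$ and $\langle h,x_{k+1}\rangle=\tau_k\langle h,x_k\rangle$. It follows that

$$t_k\le\frac{\langle h,x_k\rangle}{-\langle h,w_k\rangle}\le C'\,\tau_0\cdots\tau_{k-1}\,(2/\varepsilon)^k.$$

As $\tau_k\to0$, the series $\sum t_k$ converges, and $\pi_k$ decreases to a positive limit. By (10), $(z_k)$ is bounded and $\|x_k\|\ge\pi_k/2$. So $x_k$ converges to some $x_\infty\ne0$ with $\langle h,x_\infty\rangle=0$. Since $A$ is nonsingular, $f(x_\infty)\neq0$. □

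**Remark 3.3.** (1) The Dennis–Moré quotients $\|(B_k-A)d_k\|/\|d_k\|$ of these sequences are summable. The failure is due entirely to the infeasibility of steps close enough to the unit step.

(2) The bound in (4) cannot be omitted. For $n=2$, the projected update of Gay and Schnabel [5], without restarts, recovers $A$ from two nonparallel steps, however short. A unit step then reaches the solution.

## 4. Convergence of the confined Broyden method

From now on the update is Broyden's. We write

$$B_0=A(I+\varepsilon E),\quad\varepsilon>0,\qquad x_0=e\in\operatorname{int}K,\quad\|e\|=1.$$

The *transversal error* is the operator $N=(I-P_e)E|_{e^\perp}$ on $e^\perp$. Its positive eigenvalues correspond to directions in which $B_0$ overestimates $A$. The eigenvalues of $E(I-P_e)$ are those of $N$ together with $0$.

**Theorem 4.1.** *Let $n\ge2$ and fix $e$ and $E$.*

(i) *Suppose that $N$ has an algebraically simple eigenvalue $\lambda>0$ exceeding the moduli of its other eigenvalues, and that its left eigenvector $h\in e^\perp$ satisfies $\langle h,Ee\rangle\ne0$. For each $\lambda'\in(0,\lambda)$ there is $\delta_1>0$ such that, if $\varepsilon\le\delta_1$ and $K$ lies within the angle $\delta_1$ of $e$, every confined sequence satisfies $\liminf\|x_k\|^{1/k}\ge\lambda'\varepsilon$.*

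(ii) *Suppose that $N$ has $n-1$ distinct negative eigenvalues. For every piece $K$ with $e\in\operatorname{int}K$ and all sufficiently small $\varepsilon$, there are step lengths $t_k\in(0,1]$ for which the sequence is confined and converges q-superlinearly to $0$.*

*Proof.* (i). Choose the sign of $h$ so that $\langle h,Ee\rangle<0$. Apply Lemma 3.1 with $T=E(I-P_e)$, $q=Ee/\|Ee\|$, $\delta=\delta_0$ and $h'=h+\delta e$. A sufficiently narrow cone about $e$ lies in $\{\langle h',\cdot\rangle\ge0\}$, and (6) gives (9) for small $\varepsilon$.

(ii). We shall make the steps zigzag along one eigenvector at a time. By (6), $B_{k+1}$ does not depend on $t_k$. Call

$$(D,a,v)=(B_{k+1}-I,\ z_k/\pi_k,\ w_k/\pi_k)$$

the *state*. It satisfies $Da=0$ and $x_k=\pi_k(a+v)$. By (5) and (6), a step with parameter $\theta\in(0,1)$ leads to

$$a^+=a+\theta^{-1}(I+D)^{-1}v,\qquad v^+=Da^+,\qquad D^+=D(I-P_{a^+}). \tag{13}$$

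Thus $v^+=\theta^{-1}M(D)v$, where $M(D)=I-(I+D)^{-1}$, and $D^+=D-v^+(a^+)^T/\|a^+\|^2$. Suppose that $Da=0$, $Du=\lambda u$ and $a^+-a\in\mathbb Ru$. Then $Da^+=\lambda(a^+-a)$, whence

$$D(I-P_{a^+})u=\lambda\,\frac{\langle a,a^+\rangle}{\|a^+\|^2}\,u=\lambda\,\frac{\|a\|}{\|a^+\|}\cos\angle(a,a^+)\,u. \tag{14}$$

Call $(D,a)$ *good* if $a\neq0$, $Da=0$, and the eigenvalues of $D$ are simple and lie in $(-1/10,0]$. Let $\rho(D)$ denote the spectral radius.

**Claim 1.** *Let $(D,a)$ be good, in dimension at least two, and let $2\rho(D)\le\theta<1$. Consider orbits $(D_k,a_k,v_k)$ of (13) with constant parameter $\theta$.*

(a) *An orbit starting sufficiently close to $(D,a,0)$ stays in any prescribed neighborhood of it and converges, with $v_k\to0$ geometrically.*

(b) *If an orbit converges to $(D,a,0)$, then either $v_k/\|v_k\|$ has a cluster point $u$ with $Du=-\rho(D)u$, or there is a hyperplane which, for all large $k$, contains $a_k,v_k$ and is invariant under $D_k$.*

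*Proof of Claim 1.* Put $\rho=\rho(D)$. The dominant eigenvalue of $M(D)$ is $\mu=-\rho/(1-\rho)$, and $|\mu|<\theta$. In a suitable norm, $\theta^{-1}M(D')$ is therefore a uniform contraction for $D'$ near $D$. Since the increments of $a_k$ and $D_k$ are $O(\|v_k\|)$, (a) follows.

For (b), let $\ell,u$ be left and right eigenvectors of $D$ for $-\rho$, with $\|u\|=\langle\ell,u\rangle=1$. Write $v_k=g_ku+v_k'$ with $v_k'\in\ell^\perp$. Choose $\mu'<|\mu|$ and a norm $|\cdot|$ on $\ell^\perp$ in which $M(D)$ has norm less than $\mu'$.

If $g_k\ne0$ and $R_k:=|v_k'|/|g_k|\le1$, then $R_{k+1}\le(\mu'/|\mu|)R_k+o(1)$. So if this happens for infinitely many $k$, then $R_k\to0$, which is the first alternative.

Otherwise $|g_k|\le|v_k'|$ for all large $k$. Then $\|v_k\|=O(\beta^k)$ with $\beta=\mu'/\theta<1$. We have

$$D_k-D=\sum_{j>k}\frac{v_ja_j^T}{\|a_j\|^2},\qquad M(D_k)-M(D)=(I+D)^{-1}(D_k-D)(I+D_k)^{-1}.$$

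Multiplying by $\ell^T$ gives

$$|\theta g_{k+1}-\mu g_k|\le C\|v_k\|\sum_{j>k}|g_j|.$$

Hence the finite numbers $G_k=\sup_{j\ge k}\beta^{-j}|g_j|$ satisfy $G_k\le(\mu'/|\mu|+o(1))G_k$. So $g_k=0$ for large $k$. Then $\ell^TD_k=-\rho\ell^T$, and $D_ka_k=0$ gives $a_k\in\ell^\perp$. The hyperplane $\ell^\perp$ has the required properties, and the claim is proved.

Since $N$ is nonsingular, $E$ is injective on $e^\perp$ and $e\notin E(e^\perp)$. Fix $\sigma_0\in(0,1/50]$ such that $\mathbb B(e,4\sigma_0)\subseteq K$ and such that, for small $\varepsilon$, the subspace $W=E(z_0^\perp)$ satisfies $d(e,W)>4\sigma_0$. By (6), every matrix $D$ along our orbit has its range in $W$.

**Claim 2.** *Let $(D,a)$ be good, with $\|a-e\|<\sigma_0$ and $\rho=\rho(D)>0$. Let $u\in W$ be a unit vector with $Du=-\rho u$. Consider a state $(D',a',v')$ sufficiently close to $(D,a,0)$, with $v'\ne0$ and $v'/\|v'\|$ sufficiently close to $u$. From it there is an orbit such that:*

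- *its parameters are at most $3\rho$, and eventually equal to $3\rho$;*
- *its points $a_k+v_k$ stay in $\mathbb B(e,4\sigma_0)$;*
- *it converges to $(D_*,a_*,0)$, where $(D_*,a_*)$ is good and*

$$\|a_*-e\|<\sigma_0,\qquad\rho(D_*)\le\rho,\qquad|\operatorname{tr}D_*|\le|\operatorname{tr}D|-\sigma_0^4\rho/3. \tag{15}$$

*Proof of Claim 2.* We first construct a model orbit. For $\sigma\in[\sigma_0/2,\sigma_0]$, put $a_0=a$, $D_0=D$ and, for $j\ge1$,

$$a_j=a+(-2)^{1-j}\sigma u,\qquad v_j=D_{j-1}a_j,\qquad D_j=D_{j-1}(I-P_{a_j}).$$

By (14), $D_ju=\lambda_ju$ and $v_j=\lambda_{j-1}(a_j-a_{j-1})$, where

$$\lambda_j=-\rho\,\frac{\|a\|}{\|a_j\|}\prod_{i=1}^j\cos\angle(a_{i-1},a_i)\in[-1.1\rho,0).$$

Successive increments of $a_j$ have opposite directions. Hence, for $j\ge1$, the passage from state $j$ to state $j+1$ is the step (13) with

$$\theta=\frac{|\lambda_{j-1}|}{1+\lambda_j}\cdot\frac{\|a_j-a_{j-1}\|}{\|a_{j+1}-a_j\|}\le\frac{2.2\rho}{0.89}<3\rho.$$

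The model states converge to some $(D_\infty,a,0)$, and $\|a_j+v_j-e\|<3\sigma_0$.

All corrections $D_j-D_{j-1}$ have range in $\mathbb Ru$, so the induced map on the quotient by $\mathbb Ru$ does not change. Thus $D_\infty$ has the eigenvalues of $D$, except that $-\rho$ is replaced by $-\rho\chi(\sigma)$, where

$$\chi(\sigma)=\prod_{i\ge1}\cos\angle(a_{i-1},a_i)>0.$$

The function $\chi$ is strictly decreasing, so we may choose $\sigma$ for which these eigenvalues are distinct. Then $(D_\infty,a)$ is good and $\rho(D_\infty)<\rho$. Moreover,

$$\sin\angle(a_0,a_1)=\frac{\sigma\,d(a,\mathbb Ru)}{\|a_0\|\|a_1\|}\ge\sigma_0^2,$$

so $\chi(\sigma)\le1-\sigma_0^4/2$.

Now start from $(D',a',v')$ with the small parameter $\theta=\|(I+D')^{-1}v'\|/\sigma$. The resulting state is as close as we wish to model state $1$. Use the model parameters up to an index $J$, and the parameter $3\rho$ afterwards. Choose $J$ first, so large that Claim 1(a), applied at $(D_\infty,a)$, covers a neighborhood of model state $J$. Then choose the initial state close enough. By continuity of the first $J$ steps and Claim 1(a), the points $a_k+v_k$ stay in $\mathbb B(e,4\sigma_0)$, and the limit is as close as we wish to $(D_\infty,a,0)$. Since $D_*a_*=0$ and simple real eigenvalues remain real under small perturbations, the claim follows.

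We return to the theorem. Begin with the constant parameter $\theta=1/2$. By (6), $\|D\|\le\varepsilon\|E\|$ along the orbit. Hence $v=O(\varepsilon)$ initially, and $\|v\|$ is multiplied by $O(\varepsilon)$ at each step. So $a+v=e+O(\varepsilon)$ throughout, and the orbit converges to $(D,a,0)$ with

$$a=e+O(\varepsilon),\qquad D=\varepsilon E(I-P_e)+O(\varepsilon^2).$$

For small $\varepsilon$ this pair is good, by the assumption on $N$, and $\|a-e\|<\sigma_0$.

Apply Claim 1(b). In its second alternative, all steps (13) from a late state remain in the hyperplane, whatever their parameters. We then restrict the problem to that hyperplane and apply Claim 1(b) again. If dimension one is reached, then $D=0$, the next $v$ vanishes, and a unit step gives the solution.

In the first alternative, leave the current orbit at a sufficiently late state and follow the orbit of Claim 2. Its parameter is eventually constant, so the procedure can be repeated.

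Suppose that the procedure never terminates. Since $\rho(D)\ge|\operatorname{tr}D|/n$, (15) shows that the successive traces, and hence the successive values of $\rho$, tend to zero. The concatenated orbit therefore has $\theta_k\to0$. It also has $x_k/\pi_k\in\mathbb B(e,4\sigma_0)$ for all $k$. So it is confined, and $\|x_{k+1}\|/\|x_k\|\le2\theta_k\to0$. □

Theorem 4.1(ii) is an existence statement. In the plane, the explicit rule (3) suffices. Below, $e^\perp$ denotes a unit vector orthogonal to $e$.

**Theorem 4.2.** *Let $n=2$ and let $K$ be a sector of angle $\omega<\pi/2$. Assume that $Ee\notin\mathbb Re$ and $Ee^\perp\notin K\cup(-K)$, so that $\lambda=\langle e^\perp,Ee^\perp\rangle\neq0$. For all sufficiently small $\varepsilon$, the following hold.*

(i) *If $\lambda>0$, every confined sequence satisfies $\liminf\|x_k\|^{1/k}>0$, and rule (3) leads to a limit which is not a solution.*

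(ii) *If $\lambda<0$, rule (3) gives q-superlinear convergence for every sequence $\tau_k\to0$ in $(0,1)$. Moreover, every confined sequence satisfies*

$$\liminf_{k\to\infty}\frac{\log\|x_k\|}{k^2}\ge\frac12\log\cos\omega. \tag{16}$$

*If $t_0$ is given by (3) and $t_k=\bar t_k$ for $k\ge1$, the limit exists and equality holds.*

*Proof.* By (6), $z_k=x_k+O(\varepsilon\|x_k\|)$. For $k\ge1$, the matrix $B_k-I$ has its range in the line $W=E(z_0^\perp)$, on which it acts as a scalar $\lambda_k$. Here $\lambda_1=\varepsilon\lambda+O(\varepsilon^2)$. For small $\varepsilon$, we have $W\cap K=\{0\}$, and $w_0$ is not parallel to $z_0$, so that $w_1\neq0$.

Choose orthonormal coordinates in which $W$ is the second axis and $K$ is generated by the vectors $(1,m)$ with $m_-\le m\le m_+$. Write $z_k=\zeta_k(1,s_k)$ and, for $k\ge1$, $w_k=\zeta_k(0,g_k)$. The slope of $x_k$ is then $m_k=s_k+g_k$. As long as $x_k\neq0$, we have $\zeta_k>0$, the slopes $s_k$ are bounded, and

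$$\alpha_k:=\angle(z_{k-1},z_k)\le\omega+O(\varepsilon)<\pi/2.$$

By (5) and (14), for $k\ge1$,

$$\lambda_{k+1}=\lambda_1\sqrt{\frac{1+s_0^2}{1+s_k^2}}\ \prod_{j=1}^k\cos\alpha_j,\qquad w_{k+1}=\frac{\lambda_{k+1}}{1+\lambda_{k+1}}\,w_k. \tag{17}$$

So $\lambda_k$ keeps its sign, and $w_k$ and $x_k$ never vanish. Also, for $k\ge1$, we have $\theta_k=\zeta_{k+1}/\zeta_k>0$ and

$$m_{k+1}=s_k+\frac{g_k}{\theta_k},\qquad s_{k+1}-s_k=\frac{g_k}{\theta_k(1+\lambda_{k+1})},\qquad g_{k+1}=\lambda_{k+1}(s_{k+1}-s_k). \tag{18}$$

Let $\hat m_k=m_+$ if $g_k>0$, and $\hat m_k=m_-$ otherwise. By (18), the $k$th step leaves $K$ through the edge of slope $\hat m_k$, and

$$1-\bar t_k=\frac{g_k}{\hat m_k-s_k}>0.$$

(i). The sign of $g_k$ is constant, so $(s_k)_{k\ge1}$ is monotone and $\sum\alpha_k<\infty$. By (17), $\lambda_k$ and $\|w_k\|^{1/k}$ have positive limits. Since $\|x_k\|\ge\|w_k\|$, the first assertion follows.

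Under rule (3), all steps with $k\ge1$ are stopped by the same edge. Its inner normal $h$ satisfies $\langle h,x_{k+1}\rangle=\tau_k\langle h,x_k\rangle$, and $-\langle h,w_k\rangle$ is a fixed positive multiple of $\|w_k\|$. As in the proof of Theorem 3.2(ii), $\sum t_k<\infty$, and $x_k$ has a nonzero limit.

(ii). Now $g_k$ alternates in sign, and $\hat m_k$ alternates between the two edges. Under rule (3),

$$\theta_k<1,\qquad\theta_k\le\tau_k+\frac{g_k}{\hat m_k-s_k}.$$

If $s_{k+1}-s_k\to0$, then $g_k\to0$, while the larger of $|\hat m_k-s_k|$ and $|\hat m_{k+1}-s_{k+1}|$ stays away from zero. Thus

$$s_{k+1}-s_k\to0\quad\Longrightarrow\quad\theta_k\theta_{k+1}\to0. \tag{19}$$

Suppose that $\prod\cos\alpha_j>0$. Then $\inf|\lambda_k|>0$ and $s_{k+1}-s_k\to0$. By (18) and (19), $|g_{k+2}/g_k|\to\infty$, which is impossible because $(g_k)$ is bounded. Hence $\lambda_k\to0$ and $g_k\to0$.

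If $\theta_k>1/2$ for all large $k$, then (18) gives $s_{k+1}-s_k\to0$, contradicting (19). So $\theta_k\le1/2$ infinitely often. For such an index, $m_k$ lies between $s_{k+1}$ and $\hat m_{k+1}$, and

$$|s_{k+1}-m_k|=\big(1-\theta_k(1+\lambda_{k+1})\big)|s_{k+1}-s_k|\ge\tfrac12|s_{k+1}-s_k|.$$

Therefore $\theta_{k+1}\le\tau_{k+1}+2|\lambda_{k+1}|$. By induction from a large such index, $\theta_k\to0$. Since $\|x_k\|$ is comparable to $\zeta_k$, the convergence is q-superlinear.

For an arbitrary confined sequence, either $\prod\cos\alpha_j>0$ and $\alpha_k\to0$, or $\lambda_k\to0$ and $g_k\to0$. In both cases $\limsup\alpha_k\le\omega$. By (17),

$$\log\|w_k\|=\sum_{j=1}^{k-1}(k-j)\log\cos\alpha_j+O(k),$$

which proves (16). With the longest steps, the iterates alternate between the edges from $k=2$ on. Then $\alpha_k\ge\omega-O(\varepsilon)>0$ for $k\ge3$, so $\lambda_k\to0$ and $\alpha_k\to\omega$. Finally, $\zeta_k=\|w_k\|/|g_k|$ and $\log|g_k|=O(k)$, which gives equality. □

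The following example shows that, on a nonlinear piece, the obstruction can occur even when the initial matrix is the exact Jacobian.

**Example 4.3.** Let

$$f(\xi,\eta)=\big(\xi,\ \max\{\eta,2\eta\}+\xi\eta+\xi^2\big).$$

Every element of Clarke's generalized Jacobian at the solution $0$ is nonsingular. Take any $x_0=(\xi_0,\eta_0)$ with $-\xi_0<\eta_0<0$, and let $B_0=f'(x_0)$. We show that every Broyden sequence $x_k=(\xi_k,\eta_k)\to0$ with $t_k>0$ and $\eta_k\le0$ for all $k$ satisfies

$$\liminf_{k\to\infty}\|x_k\|^{1/k}\ge\frac{\xi_0}{1+\xi_0}. \tag{20}$$

The first row of $B_k$ remains $(1,0)$, so $\xi_{k+1}=\theta_k\xi_k$. Let $b_k$ be the lower right entry of $B_k$, write $p_k=-\xi_k(1,s_k)$, and put

$$g_k=\eta_k/\xi_k-s_k,\qquad\delta_k=g_k-\xi_{k+1}(1+s_k).$$

The second component of $y_k-B_kd_k$ is $(\xi_k-\xi_{k+1})\delta_k$. Substituting in the update and in (2) gives

$$b_{k+1}=b_k-\frac{\delta_ks_k}{1+s_k^2},\qquad s_{k+1}-s_k=\frac{\delta_k}{\theta_kb_{k+1}},$$

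$$g_{k+1}-\xi_{k+1}(1+s_{k+1})=(b_{k+1}-1-\xi_{k+1})(s_{k+1}-s_k)+(\xi_k-\xi_{k+1})(1+s_k). \tag{21}$$

We claim that, for all $k$,

$$0<\xi_k\le\xi_0,\qquad b_k\ge1+\xi_0,\qquad g_k\ge\xi_k(1+s_k)>0.$$

For $k=0$ this follows from $b_0=1+\xi_0$ and $s_0=(\eta_0/\xi_0-\xi_0)/(1+\xi_0)$. Suppose that it holds at $k$. Then $s_k<0$, and the inequality $\eta_{k+1}=\xi_kg_k+s_k\xi_{k+1}\le0$ forces $\xi_{k+1}>0$. Since $t_k>0$, we have $\xi_{k+1}<\xi_k$, so $\delta_k>0$. Thus $b_{k+1}>b_k$ and $s_{k+1}>s_k$, and (21) completes the induction.

The number $\delta_{k+1}$ exceeds the left side of (21). Therefore

$$\xi_{k+1}\delta_{k+1}\ge\Big(1-\frac{1+\xi_{k+1}}{b_{k+1}}\Big)\xi_k\delta_k\ge\frac{\xi_0-\xi_{k+1}}{1+\xi_0}\,\xi_k\delta_k.$$

As $\delta_k<g_k<1$ and $\xi_k\to0$, this proves (20).

## 5. Concluding remarks

In dimension at least two, step lengths that avoid kinks cannot guarantee local superlinear convergence for any bounded secant update, even on a linear piece. For Broyden's update, Theorems 4.1 and 4.2 explain the role of the sign of the transversal error. An overestimate turns the steps monotonically, so that a confined sequence cannot correct it. An underestimate makes them zigzag, and it can then be corrected inside an arbitrarily narrow cone.

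Our positive results are proved for linear pieces only. For $n\ge3$, Theorem 4.1 leaves some spectra undecided, for example those whose dominant eigenvalues are nonreal, and we do not know whether rule (3) achieves the convergence in part (ii). Methods which project or otherwise bend the step are not subject to our lower bounds.

## References

[1] S. Adly, H. V. Ngai: Quasi-Newton methods for solving nonsmooth equations: generalized Dennis-Moré theorem and Broyden's update, J. Convex Anal. 25 (2018) 1075–1104.

[2] C. G. Broyden: A class of methods for solving nonlinear simultaneous equations, Math. Comp. 19 (1965) 577–593.

[3] C. G. Broyden, J. E. Dennis, J. J. Moré: On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl. 12 (1973) 223–245.

[4] D. M. Gay: Some convergence properties of Broyden's method, SIAM J. Numer. Anal. 16 (1979) 623–630.

[5] D. M. Gay, R. B. Schnabel: Solving systems of nonlinear equations by Broyden's method with projected updates, NBER Working Paper 169 (1977).

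[6] M. Heinkenschloss, M. Ulbrich, S. Ulbrich: Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption, Math. Program. 86 (1999) 615–635.

[7] C. M. Ip, J. Kyparisis: Local convergence of quasi-Newton methods for B-differentiable equations, Math. Program. 56 (1992) 71–89.

[8] M. Kojima, S. Shindo: Extension of Newton and quasi-Newton methods to systems of PC¹ equations, J. Oper. Res. Soc. Japan 29 (1986) 352–375.

[9] D. P. O'Leary: Why Broyden's nonsymmetric method terminates on linear equations, SIAM J. Optim. 5 (1995) 231–235.

[10] F. A. Potra, L. Qi, D. Sun: Secant methods for semismooth equations, Numer. Math. 80 (1998) 305–324.

[11] M. J. D. Powell: How bad are the BFGS and DFP methods when the objective function is quadratic?, Math. Program. 34 (1986) 34–47.

[12] L. Qi: On superlinear convergence of quasi-Newton methods for nonsmooth equations, Oper. Res. Lett. 20 (1997) 223–228.

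[13] D. Sun, J. Han: Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, SIAM J. Optim. 7 (1997) 463–480.

[14] A. Wächter, L. T. Biegler: Failure of global convergence for a class of interior point methods for nonlinear programming, Math. Program. 88 (2000) 565–574.
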